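# Exact Rates and Recovery Thresholds of Block Kaczmarz Methods With Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaczmarz methods with periodic thresholding solve a constrained linear system by alternating between a block of equations and the constraint. Their known guarantees do not determine how many equations are needed, which period is best, or how much the order of the equations matters. We answer these questions for Gaussian systems by showing that $k$ block steps are worth exactly one observation of the solution in white noise, at a precision given by an explicit recursion. A new method attains this precision with any thresholding rule, and no method based on products with the blocks can exceed it. Both statements are nonasymptotic, do not involve the ambient dimension, and assume no continuity.

It follows that, for every bounded constraint set, the number of equations needed by matrix-vector methods is given by the minimax risk of denoising that set, with leading constant one. For $s$-sparse vectors in $\mathbb R^N$ with $s\ll N$, the threshold is $2s\ln(N/s)$. We also find the optimal linear rates for cyclic order, reshuffling, and sampling with replacement. Shorter periods are better, and cyclic order is optimal.

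## 1. Introduction

The Kaczmarz method solves $Ax=b$ by processing a few equations at a time, and its randomized version converges linearly [27]. When the system is underdetermined and $x$ is sparse, it can be combined with iterative hard thresholding (IHT) [5], as proposed by Zhang, Yu and Zhao [30].

Jeong and Needell [15] proved linear convergence of this combination and introduced Kaczmarz with periodic thresholding (KZPT), which thresholds after every $p$ rows. For $m$ rows of a bounded orthonormal system, their bound favors a period of order $s\ln^4N$ and contracts the error by $\exp(-cm/(s\ln^4N))$ per epoch. For sub-Gaussian rows they treat the period $p=m$. Their bounds are the same for every permutation, and the advantage of reshuffling appears only in their experiments.

A separate line of work relates recovery to denoising. Donoho, Johnstone and Montanari [11] predicted that a denoiser with worst-case squared error $M/\rho$ at noise variance $1/\rho$ leads to a recovery threshold of $M$ equations. This has been proved for convex penalties [1, 24], and it follows for Lipschitz denoisers from the state evolution of approximate message passing (AMP) [3, 4]. Matching lower bounds are known for signals with independent coordinates and a fixed number of Lipschitz iterations [9, 21].

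In this paper we determine what block methods can achieve on a Gaussian system with noise level $\sigma$. Let $R(\rho)$ be the squared error of denoising at noise variance $1/\rho$. We show that the error after $k$ steps is governed by $R(\rho_k)$, where

$$\rho_k=\sum_j\frac{p}{\sigma^2+R(\rho_{j-1})}$$

and $j$ runs over the latest visits to the blocks. This has three consequences.

* For **every** bounded constraint set, the recovery threshold of matrix-vector methods is the supremum of $\rho(\sigma^2+R(\rho))$ over the precisions at which the target error has not been reached, with $R$ the minimax risk (Theorem 8). To our knowledge, this is the first proof of the formula of [11] and its converse for general sets.
* Below $2s\ln(N/s)$ equations, sparse recovery requires $\Omega(m/\ln(m/\sigma))$ products with $A$ or $A^T$, whatever is computed between them (Corollary 10). Above this threshold, convergence is linear (Corollary 5).
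* With short periods, the optimal factor by which an epoch eventually divides the squared error is $e^\beta$, where $\beta=(m/s)(1-e^{-\beta})$. With period $m$ it is only $m/s$ (Theorem 11).

### 1.1. Organization

Section 2 defines the class of methods and introduces our algorithm. Section 3 proves the upper bound, the lower bound, and the threshold formula. Section 4 optimizes the period and the order, and Section 5 tabulates the rates. Sections 6 and 7 contain related work and conclusions.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $P_V$ for the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. The operator $T_s$ keeps the $s$ entries of largest magnitude. The letter $g$ denotes a standard Gaussian variable or vector, and $C,c$ denote positive universal constants. Estimators and denoisers are measurable and may be randomized.

An *observation of $x$ at precision $\rho$* is $x+g/\sqrt\rho$. At precision zero nothing is observed. If $W$ is a standard Brownian motion and $Y(t)=tx+W(t)$, then $Y(\rho)/\rho$ is such an observation. Conversely, one can generate $(Y(t))_{t\le\rho}$ from the observation by drawing a Brownian bridge, without knowing $x$. In particular, an observation can be split into independent ones whose precisions sum to $\rho$.

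## 2. Kaczmarz with orthogonalized periodic thresholding

Let $b=Ax+\sigma\zeta$, where $x\in\mathbb R^N$, $0\le\sigma\le1$, and the entries of $A$ and $\zeta$ are independent standard Gaussians. Fix a tolerance $\delta\in(0,1/6]$. There are $m=Bp$ equations in blocks $(A_i,b_i)$, $1\le i\le B$, of $p$ rows each. A further block $(A_0,b_0)$ of $p_0=\lceil\delta p\rceil$ rows is held out. An *epoch* consists of $B$ steps.

For orthogonal rows of equal norm, one period of KZPT is the step

$$q\mapsto T_s\big(q+hA_i^T(b_i-A_iq)\big) \tag{2.1}$$

with a scalar $h$. For sub-Gaussian rows, [15] uses a relaxation parameter so small that the period is a perturbation of (2.1). We consider all methods built from such block products.

**Definition 1.** In step $k$, a *row-action method* chooses a block $\tau(k)\in\{1,\dots,B\}$ and a point $x_k$. It then makes at most three queries, each to block $i=\tau(k)$ or $i=0$. A query has one of two forms:

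* it names $q\in\operatorname{span}(x_1,\dots,x_k)$ and returns $r=b_i-A_iq$ and $A_i^Tr$;
* it names a vector $z$ and returns $A_i^Tz$.

All choices are arbitrary randomized functions of the earlier answers. The estimate after $k$ steps is $x_{k+1}$.

This class contains (2.1), IHT, stochastic IHT [22] and AMP. For $B=1$, any algorithm that knows $b$ and uses $K$ products with $A$ or $A^T$ is a row-action method with $K+1$ steps.

Our method, orthogonalized KZPT (OKZPT), accumulates the unthresholded updates. When it returns to a block, it uses only the part of the residual that is orthogonal to the earlier residuals of that block. The thresholding rule is any denoiser $D(y,\rho)$.

> **Algorithm 1 (OKZPT)**
>
> **Inputs:** the blocks, an order $\tau$, a denoiser $D$, and a finite set $\mathcal G\subset(0,\infty)$ of precisions.
>
> **Initialize:** $x_1=q_0=Y_0=0$ and $\omega_0=t_0=0$.
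>
> **For** $k=1,2,\dots$ **do**
>
> 1. *Held-out fit.* Let $q_k$ minimize $\|b_0-A_0q\|$ over $\operatorname{span}(x_1,\dots,x_k)$, and put $\omega_k=p_0/\|b_0-A_0q_k\|^2$. If this residual is zero, stop and set all later iterates to $q_k$.
> 2. *Orthogonalization.* Let $i=\tau(k)$, and let $l$ be the previous step that visited block $i$, or $0$ if there is none. Let $u_k$ be the unit vector along the component of $b_i-A_iq_k$ orthogonal to the earlier residuals of block $i$. Put $u_k=0$ if this component vanishes.
> 3. *Block step.* Put $\Delta_k=p(\omega_k-\omega_l)$, $t_k=t_{k-1}+\Delta_k$, and
> $$Y_k=Y_{k-1}+\sqrt{\Delta_k}\,A_i^Tu_k+p(\omega_kq_k-\omega_lq_l).$$
> 4. *Thresholding.* Let $\rho$ be the largest element of $\mathcal G$ with $(1+\delta)\rho\le t_k$. With a fresh Gaussian vector $g_k$, put
> $$x_{k+1}=D\big(Y_k/t_k+\sqrt{1/\rho-1/t_k}\,g_k,\ \rho\big).$$
> If there is no such $\rho$, put $x_{k+1}=0$.
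>
> **Output:** the last iterate.

The numbers $\omega_k$ are nondecreasing, so $\Delta_k\ge0$. Since $u_k$ is a combination of residuals of block $i$, OKZPT is a row-action method.

Let $I_k$ be the set of steps $j\le k$ whose block is not visited again in steps $j+1,\dots,k$. Then $t_k=p\sum_{j\in I_k}\omega_j$. Given $\theta>0$ and a nonincreasing function $R\ge0$ with $\sigma^2+R>0$, define

$$\rho_0=0,\qquad \rho_k=\theta\sum_{j\in I_k}\frac{p}{\sigma^2+R(\rho_{j-1})}. \tag{2.2}$$

By induction $\rho_k$ is nondecreasing, because each step adds a term or replaces a term by one at least as large. If every epoch visits every block, it follows that

$$\rho_{nB}\ge\frac{\theta m}{\sigma^2+R(\rho_{(n-1)B})}. \tag{2.3}$$

## 3. Convergence and Optimality of OKZPT

Put $G_i=[A_i\mid\zeta_i]$ and $e(q)=(x-q,\sigma)\in\mathbb R^{N+1}$. Then $G_i$ is a standard Gaussian matrix and $b_i-A_iq=G_ie(q)$. We start with a form of the Gaussian conditioning technique [3, 6].

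**Lemma 2.** *A standard Gaussian matrix $G$ with $n$ rows is examined through products $Ga$ and $G^Tz$. The vectors are chosen using earlier answers and randomness independent of $G$. Let $V$ and $U$ be the spans of the vectors $a$ and $z$ used so far. Given the past, $P_U^\perp GP_V^\perp$ is a standard Gaussian map from $V^\perp$ to $U^\perp$.*

*Suppose also that $GV\subset U$ and $\dim U<n$. If $f\notin V$ is chosen next, let $v$ and $u$ be the unit vectors along $P_V^\perp f$ and $P_U^\perp Gf$. Then*

$$P_U^\perp Gf=\chi\|P_V^\perp f\|u,\qquad G^Tu=\chi v+P^\perp_{V+\mathbb Rv}\,\xi. \tag{3.1}$$

*Given the past, $\chi,u,\xi$ are independent, $\chi^2$ is chi-square with $n-\dim U$ degrees of freedom, $u$ is uniform on the unit sphere of $U^\perp$, and $\xi$ is standard Gaussian. If instead a unit vector $u\perp U$ is chosen next, then $G^Tu=P_V^\perp\xi$.*

*Proof.* In orthonormal bases determined by the past, a new product reveals at most one row or column of $P_U^\perp GP_V^\perp$. The other entries are independent of it, so the first claim follows by induction.

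If $GV\subset U$, then $P_U^\perp Gf=\|P_V^\perp f\|P_U^\perp Gv$, and $P_U^\perp Gv=\chi u$ is standard Gaussian in $U^\perp$. For $a\in V$ we have $\langle G^Tu,a\rangle=\langle u,Ga\rangle=0$, while $\langle G^Tu,v\rangle=\chi$. The rest of $G^Tu$ is a row of the part of $G$ that is still unrevealed. Complete it to $\xi$ with independent Gaussian coordinates. The last claim follows in the same way. ∎

The next lemma is the multi-step equation for OKZPT. It holds for every denoiser.

**Lemma 3.** *Fix $x$ and $\tau$, let $p\ge CK/\delta^3$, and run OKZPT for at most $K$ steps. On an extension of the probability space there is a standard Brownian motion $W$ in $\mathbb R^N$ such that, with probability at least $1-3e^{-K}$, every completed step satisfies*

$$Y_k=t_kx+W(t_k)+H_k,\qquad \|H_k\|^2\le CK^2t_k/\delta, \tag{3.2}$$

$$1/\omega_k\le(1+\delta)(\sigma^2+\|x_k-x\|^2), \tag{3.3}$$

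*and the algorithm stops early only if $q_k=x$.*

*Proof.* Let $E$ be the span of the vectors $e(x_k)$, $k\le K$. It contains every $e(q_k)$, because $x_1=0$. The algorithm never multiplies by $G_0^T$. By Lemma 2, $G_0$ therefore maps the Gram–Schmidt basis of $E$ to independent standard Gaussian vectors.

Write $[a,a']=\langle G_0a,G_0a'\rangle/p_0$. The singular values of a $p_0\times K$ Gaussian matrix lie within $C\sqrt K$ of $\sqrt{p_0}$ with probability at least $1-2e^{-K}$. On this event,

$$\big|[a,a']-\langle a,a'\rangle\big|\le\eta_0\|a\|\|a'\|\quad(a,a'\in E),\qquad \eta_0=C\sqrt{K/p_0}\le\delta. \tag{3.4}$$

This gives (3.3) and the statement about stopping.

Put $f_k=\omega_ke(q_k)$ and $f_0=0$. The normal equations for $q_k$ give $[e(q_k),e(q_j)]=1/\omega_k$ for $j\le k$. Hence

$$[f_k,f_j]=\omega_j\qquad(j\le k). \tag{3.5}$$

Consider step $k$, with $i$ and $l$ as in the algorithm. Let $V$ be the span of the $f_j$ from earlier visits to block $i$. The earlier residuals of this block span $U=G_iV$. If $f_k\notin V$, Lemma 2 gives

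$$G_i^Tu_k=\chi_kv_k+\xi_k-P_{V+\mathbb Rv_k}\xi_k .$$

Otherwise let $\xi_k$ be a fresh Gaussian vector. In both cases $\xi_k$ is independent of the past, which determines $\Delta_k$.

Assume (3.4) and $\Delta_k>0$, and put $\hat f=(f_k-f_l)/\sqrt{\omega_k-\omega_l}$. By (3.5), $[\hat f,\hat f]=1$ and $[\hat f,a]=0$ for all $a\in V$. Thus (3.4) gives

$$\big|\|\hat f\|-1\big|\le\eta_0,\qquad \|P_V\hat f\|\le\eta_0\|\hat f\|.$$

Since $f_l\in V$, it follows that $f_k\notin V$ and that $v_k$ is the unit vector along $P_V^\perp\hat f$. Therefore $\|v_k-\hat f\|\le4\eta_0$. Define

$$h_k=\chi_kv_k-\sqrt p\,\hat f-P_{V+\mathbb Rv_k}\xi_k .$$

All the subspaces have dimension at most $K$. Outside an event of probability $e^{-K}$, both $|\chi_k-\sqrt p|$ and $\|P_{V+\mathbb Rv_k}\xi_k\|$ are thus at most $C\sqrt K$ for every $k$. Then $\|h_k\|\le C\sqrt{K/\delta}$.

Let $\Pi$ keep the first $N$ coordinates. We have

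$$\Pi\big(\sqrt{p\Delta_k}\,\hat f\big)=p\,\Pi(f_k-f_l)=\Delta_kx-p(\omega_kq_k-\omega_lq_l),$$

and so

$$Y_k-Y_{k-1}=\Delta_kx+\sqrt{\Delta_k}\,\Pi\xi_k+\sqrt{\Delta_k}\,\Pi h_k .$$

If $\Delta_k=0$, then (3.4) and (3.5) give $f_k=f_l$, and the same identity holds with $h_k=0$. Put $H_k=\sum_{j\le k}\sqrt{\Delta_j}\,\Pi h_j$. The Cauchy–Schwarz inequality gives the bound in (3.2).

Finally, use an independent Brownian bridge to realize $\sqrt{\Delta_k}\,\Pi\xi_k$ as the endpoint of a Brownian path of duration $\Delta_k$. Concatenate these paths and append an independent Brownian motion. Each duration is determined before its path is drawn, so the result $W$ is a standard Brownian motion. ∎

### 3.1. Convergence for an arbitrary denoiser

**Theorem 4.** *Fix $x$ and $\tau$, and run OKZPT for at most $K$ steps. Let $p\ge CK/\delta^3$ and $\Lambda\ge C(K^2/\delta^2+\ln|\mathcal G|)$. Suppose that $R(0)\ge\|x\|^2$ and*

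$$\mathbb P\big(\|D(x+g/\sqrt\rho,\rho)-x\|^2>R(\rho)\big)\le e^{-\Lambda}\qquad(\rho\in\mathcal G). \tag{3.6}$$

*Define $\rho_k$ by (2.2) with $\theta=1-3\delta$, and suppose that $\mathcal G$ meets $[\rho_k,(1+\delta)\rho_k]$ for each step $k$. Then, with probability at least $1-5e^{-K}$, all steps satisfy*

$$\|x_{k+1}-x\|^2\le R(\rho_k).$$

**Remark 1.** Only the behavior of $D$ in white noise matters, so $D$ may be discontinuous, as $T_s$ is. One may take $\mathcal G=\{\rho_1,\rho_2,\dots\}$, or a geometric grid if $R$ is unknown. Lemma 9 below shows how to obtain (3.6) from a bound on the mean squared error.

*Proof of Theorem 4.* Let $F_\rho(y)$ be the probability that $\|D(y,\rho)-x\|^2>R(\rho)$. For $t>\rho$, put

$$\varphi_\rho(t,y)=\mathbb E\,F_\rho\big(y+\sqrt{1/\rho-1/t}\,g\big).$$

By time inversion, $W(t)/t$ is a Brownian motion in the variable $1/t$. In this variable, $\varphi_\rho(t,x+W(t)/t)$ is a nonnegative continuous martingale, and its mean is at most $e^{-\Lambda}$. By the maximal inequality, outside an event of probability $|\mathcal G|e^{-\Lambda/2}\le e^{-K}$,

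$$\varphi_\rho(t,x+W(t)/t)\le e^{-\Lambda/2}\qquad\text{for all }\rho\in\mathcal G,\ t>\rho. \tag{3.7}$$

For $0\le F\le1$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives

$$\mathbb EF(y+h+\varsigma g)\le\big(\mathbb EF(y+\varsigma g)\big)^{1/2}e^{\|h\|^2/(2\varsigma^2)}.$$

Let $\rho$ be the precision used in step $k$. The conditional probability that $\|x_{k+1}-x\|^2>R(\rho)$ is $\pi_k=\varphi_\rho(t_k,Y_k/t_k)$. Take $h=H_k/t_k$ and $\varsigma^2=1/\rho-1/t_k\ge\delta/t_k$. When (3.2) and (3.7) hold,

$$\pi_k\le e^{-\Lambda/4+CK^2/\delta^2}\le e^{-2K}.$$

Since $\pi_k$ is determined before $g_k$ is drawn, the probability that the denoiser fails at some step with $\pi_k\le e^{-2K}$ is at most $Ke^{-2K}\le e^{-K}$. Thus, with probability at least $1-5e^{-K}$, the conclusions of Lemma 3 hold and the denoiser never fails.

On this event, suppose that $\|x_j-x\|^2\le R(\rho_{j-1})$ for all $j\le k$, which is true for $k=1$. By (3.3),

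$$t_k=p\sum_{j\in I_k}\omega_j\ge\frac{\rho_k}{(1-3\delta)(1+\delta)}\ge(1+\delta)^2\rho_k .$$

The precision used in step $k$ is therefore at least $\rho_k$, and $\|x_{k+1}-x\|^2\le R(\rho_k)$. ∎

For sparse vectors, define

$$M=\min_{\lambda\ge0}\big\{s(1+\lambda^2)+(N-s)\,\mathbb E(|g|-\lambda)_+^2\big\}.$$

This is the Donoho–Tanner threshold of $\ell_1$ minimization [1, 12]. It equals $(2+o(1))s\ln(N/s)$ as $N/s\to\infty$.

**Corollary 5.** *Let $x$ be $s$-sparse with $\|x\|\le1$, and let every epoch visit every block. Suppose that $p\ge CK/\delta^3$, $s\ge CK^2/\delta^4$, and $\kappa:=\frac{(1+\delta)M}{(1-3\delta)m}<1$. With probability at least $1-5e^{-K}$, OKZPT with soft thresholding satisfies*

$$\|x_{nB+1}-x\|^2\le\kappa^n+\frac{\kappa\sigma^2}{1-\kappa}\qquad(nB\le K).$$

*Suppose also that $x$ has $s$ entries of magnitude at least $x_{\min}$. If $T_s$ is used at precisions $\rho\ge C(K^2/\delta^2+\ln N)/x_{\min}^2$, then Theorem 4 applies with $R(\rho)=\min\{1,(1+\delta)s/\rho\}$ in that range.*

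*Proof.* Take $\mathcal G=\{\rho_1,\dots,\rho_K\}$ and $\Lambda=CK^2/\delta^2$. Soft thresholding at $\lambda/\sqrt\rho$, with the minimizing $\lambda$, has mean squared error at most $M/\rho$. Its error is $\rho^{-1/2}$-Lipschitz in $g$, so it exceeds $(\sqrt M+\sqrt{2\Lambda})/\sqrt\rho$ with probability at most $e^{-\Lambda}$.

Since $M\ge s$, (3.6) holds with $R(\rho)=\min\{1,(1+\delta)M/\rho\}$, where the denoiser returns zero if the minimum is $1$. By (2.3), $R(\rho_{nB})\le\kappa(\sigma^2+R(\rho_{(n-1)B}))$. This proves the first claim.

In the stated range of $\rho$, we have $\|g\|_\infty<\sqrt\rho\,x_{\min}/2$ with probability at least $1-e^{-\Lambda}/2$. Then $T_s$ selects the correct support, and its squared error is $\chi_s^2/\rho$. Finally, $\mathbb P(\chi_s^2>(1+\delta)s)\le e^{-\Lambda}/2$. ∎

### 3.2. A matching lower bound

**Theorem 6.** *Let $0<\sigma\le1$, $p\ge CK/\delta^3$, and $\Lambda\ge CK\ln(m/\sigma)$. Let $x$ be a random point of the unit ball, independent of $A$ and $\zeta$. Suppose that, for every $\rho\ge0$, every estimator $\hat x$ based on an observation at precision $\rho$ satisfies*

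$$\mathbb P\big(\|\hat x-x\|^2<R(\rho)\big)\le e^{-\Lambda}. \tag{3.8}$$

*Consider any row-action method with at most $K$ steps. Define $\rho_k$ by (2.2), with $\theta=1+6\delta$ and the order that the method chooses. Then, with probability at least $1-2e^{-K}$, all steps satisfy*

$$\|x_{k+1}-x\|^2\ge R(\rho_k)-\delta\sigma^2.$$

**Remark 2.** Some noise is necessary, because one exact equation identifies a point of a finite set. The noise level enters the requirement on $\Lambda$ only through its logarithm.

*Proof of Theorem 6.* We fix the internal randomness of the method and simulate its queries from an observation in white noise.

*The information in a query.* When block $i$ is first queried, we reveal $b_i$ and $A_i^Tb_i$ for free. Afterwards, let $L$ be the span of the points at which its residual has been evaluated. Let $U$ be the span of $b_i$, $A_iL$, and the vectors $z$ submitted to it. We let the method know $A_i$ on $L$ and $A_i^T$ on $U$. Lemma 2 applies with

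$$V=\mathbb R\bar e\oplus(L\times\{0\}),\qquad \bar e=(P_L^\perp x,\sigma),\qquad Q=\|\bar e\|^2\in[\sigma^2,2].$$

A subscript $+$ denotes the value after a query, and $\bar x=P_{L_+}^\perp x$. All answers can be computed from at most $5K$ elementary queries of the following three kinds.

1. *First contact.* Apply (3.1) with $V=\{0\}$ and $f=(x,\sigma)$. Then $b_i=a\chi u$ with $a=\sqrt{Q_+}$, and $\chi v=\psi\bar e_+$ with $\psi=\chi/\sqrt{Q_+}$. Here we set $1/Q=0$.

2. *A new unit direction $w\perp L$.* The vector $P_UA_iw$ is already known. Apply (3.1) with $f=(w,0)$. With $\ell=\langle x,w\rangle$, we have $Q_+=Q-\ell^2$ and
$$P_V^\perp f=\frac{Q_+}{Q}(w,0)-\frac{\ell}{Q}\bar e_+ .$$
Thus $P_U^\perp A_iw=a\chi u$ with $a=\sqrt{Q_+/Q}$. Also $\chi v=a\chi(w,0)+\psi\bar e_+$ with $\psi=-\chi\ell/\sqrt{QQ_+}$.

3. *A new unit vector $u\perp U$ chosen by the method.* The last part of Lemma 2 applies, and we set $\psi=0$.

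The new information consists of $Z=P_{L_+}^\perp A_i^Tu$ and, in the first two cases, of $u$ and the scalar $S=a\chi$. The law of $u$ does not depend on $x$, and $\sigma/\sqrt2\le a\le\sqrt2$. Given $x$, the past, $u$ and $S$,

$$Z\sim\mathcal N\Big(\psi\bar x,\ P_{L_+}^\perp-\frac{\bar x\bar x^T}{Q_+}\Big). \tag{3.9}$$

In the first two cases,

$$\psi^2=\chi^2\Big(\frac1{Q_+}-\frac1Q\Big). \tag{3.10}$$

Call a transcript *regular* if each $\chi^2$ is at most $1+\delta$ times the size of its block. This fails with probability at most $5Ke^{-c\delta^2p_0}\le e^{-K}$.

*The simulator.* Given the path $Y(t)=tx+W(t)$, the simulator answers each elementary query as follows.

* It draws $u$ from its true law and $S$ uniformly from $[0,2\sqrt p]$, when these are needed.
* It guesses an integer $\psi'$ uniformly from $[-\sqrt{2p}/\sigma,\sqrt{2p}/\sigma]$.
* It uses the next $\psi'^2$ units of time of $Y$ to form a sample of $\mathcal N(\psi'x,I)$, or draws a fresh Gaussian vector if $\psi'=0$. It returns the projection of this sample onto $L_+^\perp$ as $Z$.

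Call the guess *correct* if it equals $\psi$ rounded toward zero. On a regular transcript, a guess is correct with probability at least $\sigma/(4\sqrt p)$. A chi density is bounded by one, so the true density of $S$ is at most $4\sqrt p/\sigma$ times the simulated one.

The true and simulated laws of $Z$ differ only along $\bar x$, where the true variance is $\nu=\sigma^2/Q_+$. If $\bar x\ne0$, maximizing the ratio of the two one-dimensional densities gives

$$\nu^{-1/2}\exp\frac{(\psi-\psi')^2\|\bar x\|^2}{2(1-\nu)}=\frac{\sqrt{Q_+}}{\sigma}\exp\frac{(\psi-\psi')^2Q_+}{2}\le\frac4\sigma$$

for a correct guess. Put $\Gamma=64p/\sigma^3$ and multiply these bounds over the queries. For each $x$ and each set $\mathcal T$ of regular transcripts,

$$\mathbb P_x(\mathcal T)\le\Gamma^{5K}\,\mathbb P_x^{\rm sim}(\mathcal T,\text{ all guesses correct}). \tag{3.11}$$

*The time used.* Put $\mathcal S_j=\operatorname{span}(x_1,\dots,x_j)$. Call $j$ *exceptional* if

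$$\operatorname{dist}(x,\mathcal S_j)^2<R(\rho_{j-1})-\delta\sigma^2.$$

Suppose that the transcript is regular and no $j\le k$ is exceptional. The sum of (3.10) telescopes within each block. A block last visited at step $j$ has $L\subset\mathcal S_j$. Block $0$ has $L\subset\mathcal S_k$ and $(1+\delta)p_0\le3\delta p$. Since $k\in I_k$, the queries of the first $k$ steps satisfy

$$\sum\psi^2\le\sum_{j\in I_k}\frac{(1+4\delta)p}{\sigma^2+\operatorname{dist}(x,\mathcal S_j)^2}\le\frac{1+4\delta}{1-\delta}\sum_{j\in I_k}\frac{p}{\sigma^2+R(\rho_{j-1})}\le\rho_k. \tag{3.12}$$

With correct guesses, the simulator therefore uses $Y$ only up to time $\rho_k$.

*Conclusion.* Fix $0\le k\le K$ and a sequence $\tau(1),\dots,\tau(k)$, which fixes $\rho_k$. Define an estimator at precision $\rho_k$ as follows. It simulates $k$ steps, returning zero if it runs out of time. Otherwise it returns a uniformly random point of a $\sqrt\delta\,\sigma$-net of the unit ball of $\mathcal S_{k+1}$. The net has at most $(3/(\sqrt\delta\sigma))^{K+1}$ points.

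If $k+1$ is exceptional, then by Pythagoras some net point has squared error less than $R(\rho_k)$. Consider the event that the true run follows the fixed sequence, is regular through step $k$, and has $k+1$ as its first exceptional index. By (3.8), (3.11) and (3.12), its probability is at most

$$\Gamma^{5K}\big(3/(\sqrt\delta\sigma)\big)^{K+1}e^{-\Lambda}.$$

There are at most $(K+1)B^K$ choices of $k$ and the sequence, so the total is at most $e^{-K}$. Finally, $x_{k+1}\in\mathcal S_{k+1}$. ∎

For signals with independent coordinates, the two theorems agree at every step. Let $X$ be a centered, nonconstant random variable in $[-1,1]$, and put $\operatorname{mmse}(r)=\mathbb E\operatorname{Var}(X\mid\sqrt rX+g)$.

**Corollary 7.** *Let the coordinates of $\sqrt N x$ be independent copies of $X$. Fix $B$, $k$ and $\tau$. Let $N\to\infty$ with $m/N\to a>0$, $\sigma\to\sigma_\infty$, and $\ln(1/\sigma)=o(N)$. Define*

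$$r_0=0,\qquad r_k=\frac aB\sum_{j\in I_k}\frac1{\sigma_\infty^2+\operatorname{mmse}(r_{j-1})}.$$

*For every $\varepsilon>0$ and all sufficiently small $\delta$, each of the following holds with probability tending to one. OKZPT with the posterior mean as denoiser has $\|x_{k+1}-x\|^2\le\operatorname{mmse}(r_k)+\varepsilon$. Any row-action method with order $\tau$ has $\|x_{k+1}-x\|^2\ge\operatorname{mmse}(r_k)-\varepsilon$.*

*Proof.* Fix $\varepsilon'>0$. Given $x$, the squared error of the posterior mean is an average of $N$ independent variables in $[0,4]$. At each of the finitely many precisions used, its conditional mean is within $\varepsilon'$ of $\operatorname{mmse}(\rho/N)$ with probability tending to one. The same holds for $\|x\|^2$ at $\rho=0$. Hoeffding's inequality gives (3.6) with $R(\rho)=\operatorname{mmse}(\rho/N)+2\varepsilon'$ and $\Lambda=c\varepsilon'^2N$.

For the lower bound, we may clip the coordinates of an estimator to $[-N^{-1/2},N^{-1/2}]$. Given the observation, the coordinates of $x$ are independent, and the mean squared error is at least the sum of their conditional variances. Apply Hoeffding's inequality to this sum and then conditionally to the error. This gives (3.8) with $R(\rho)=(\operatorname{mmse}(\rho/N)-2\varepsilon')_+$ and $\Lambda=c\varepsilon'^2N$.

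Apply Theorems 4 and 6 with $K\to\infty$ slowly. Since $\operatorname{mmse}$ is continuous and positive, both recursions, divided by $N$, approach $(r_j)_{j\le k}$ as $N\to\infty$ and then $\varepsilon',\delta\to0$. ∎

### 3.3. Arbitrary constraint sets

Let $\mathcal X$ be any nonempty subset of the unit ball. Its minimax denoising risk is the nonincreasing function

$$R_{\mathcal X}(\rho)=\inf_D\sup_{x\in\mathcal X}\mathbb E\|D(x+g/\sqrt\rho)-x\|^2.$$

We measure an estimate by $\sigma^2+\|\hat x-x\|^2$, its mean squared residual on a new equation. For a target $\varepsilon\in(0,2)$, put

$$m_{\mathcal X}(\varepsilon)=\sup\big\{\rho\,(\sigma^2+R_{\mathcal X}(\rho)):\ \rho>0,\ \sigma^2+R_{\mathcal X}(\rho)\ge\varepsilon\big\},$$

with $\sup\emptyset=0$.

**Theorem 8.** *Let $0<\eta<1$ and $\delta=c\eta$.*

*(i) Suppose that $m\ge(1+\eta)m_{\mathcal X}(\varepsilon)$, $K\ge C\eta^{-1}B\ln(4/\varepsilon)$, and $m\ge CK^2/\eta^6$. Let every epoch visit every block. There is a denoiser such that, for each $x\in\mathcal X$, OKZPT satisfies*

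$$\sigma^2+\|x_{K+1}-x\|^2\le(1+\eta)\varepsilon$$

*with probability at least $1-5e^{-K}$.*

*(ii) Suppose that $\sigma>0$, $2\le m\le(1-\eta)m_{\mathcal X}(\varepsilon)$, and $1\le K\le c\eta^4m/\ln(m/\sigma)$. There is a probability law on $\mathcal X$ under which every algorithm that knows $b$ and uses $K$ products with $A$ or $A^T$ satisfies*

$$\sigma^2+\|\hat x-x\|^2\ge(1-\eta)\varepsilon$$

*with probability at least $1-2e^{-K}$.*

**Remark 3.** The set may consist of sparse vectors, low-rank matrices or tensors, or the outputs of a neural network. The theorem counts equations and matrix products. It does not assert that the minimax denoiser is cheap to evaluate.

Both parts rest on the following lemma, which turns an exponentially small chance of success into an exponentially small chance of failure.

**Lemma 9.** *Let $\rho>0$, $\Lambda\ge1$, and let $D$ be an estimator. There is an estimator $D'$, making at most $e^{C\Lambda/\delta}$ calls to $D$, such that for all $x$ and $r$ the inequality $\mathbb P(\|D(x+g/\sqrt\rho)-x\|^2\le r)\ge e^{-\Lambda}$ implies*

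$$\mathbb P\Big(\big\|D'\big(x+g/\sqrt{(1+\delta)\rho}\big)-x\big\|^2>(1+\delta)r+\frac{C\Lambda}{\delta^3\rho}\Big)\le e^{-\Lambda}.$$

*Proof.* Split the input into independent observations $y'$ and $y''$ at precisions $(1+\delta/2)\rho$ and $\delta\rho/2$. Add independent noise to $y'$ to obtain $n$ observations at precision $\rho$. Apply $D$ to them to obtain $z_1,\dots,z_n$, and return the $z_j$ nearest to $y''$.

We use Borell's reverse hypercontractive inequality [7]. If $g,g'$ are standard Gaussian vectors with $\mathbb E g g'^T=\varrho I$, $0\le\varrho<1$, and $f,h\ge0$, then

$$\mathbb Ef(g)h(g')\ge\|f\|_{1-\varrho}\|h\|_{1-\varrho}.$$

For functions with values in $[0,1]$, the right side is at least $(\mathbb Ef\,\mathbb Eh)^{1/(1-\varrho)}$. The normalized noises in $y'$ and in one of its noisier copies have $\varrho=(1+\delta/2)^{-1/2}\le1-\delta/5$.

Let $\pi(y')=\mathbb P(\|z_1-x\|^2\le r\mid y')$ and $a=e^{-20\Lambda/\delta}$. Take $f$ to be the indicator of $\{\pi\le a\}$, and $h$ the probability that $D$ succeeds on a given input. Then

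$$a\ge\big(\mathbb P(\pi\le a)\,e^{-\Lambda}\big)^{1/(1-\varrho)},$$

so $\mathbb P(\pi\le a)\le e^{-3\Lambda}$. Choose $n=\lceil3\Lambda/a\rceil$. With probability at least $1-2e^{-3\Lambda}$, the candidate $z_*$ nearest to $x$ has $\|z_*-x\|^2\le r$.

Write $y''=x+\varsigma g$ with $\varsigma^2=2/(\delta\rho)$, and put $\lambda^2=2(\ln n+3\Lambda)\le C\Lambda/\delta$. With probability at least $1-e^{-3\Lambda}$, we have $\langle g,z_j-z_*\rangle\le\lambda\|z_j-z_*\|$ for all $j$. The selected candidate $\hat z$ then satisfies

$$\|\hat z-x\|^2-\|z_*-x\|^2\le2\varsigma\langle g,\hat z-z_*\rangle\le2\varsigma\lambda\big(\|\hat z-x\|+\|z_*-x\|\big).$$

Hence $\|\hat z-x\|\le\sqrt r+2\varsigma\lambda$. Square this bound and use $3e^{-3\Lambda}\le e^{-\Lambda}$. ∎

*Proof of Theorem 8.* (i) Take $\Lambda=CK^2/\delta^2$. The hypotheses give $m\ge C\Lambda/\delta^4$ and $p\ge CK/\delta^3$. At precision $\rho/(1+\delta)$, choose an estimator whose risk is within a factor $1+\delta$ of the minimax risk. By Markov's inequality, its squared error is at most $(1+\delta)^2R_{\mathcal X}(\rho/(1+\delta))$ with probability at least $\delta/2\ge e^{-\Lambda}$. Lemma 9 gives (3.6), for all $x\in\mathcal X$, with

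$$R(\rho)=\min\Big\{1,\ (1+\delta)^3R_{\mathcal X}\Big(\frac\rho{1+\delta}\Big)+\frac{\delta m}\rho\Big\},\qquad R(0)=1.$$

Here the denoiser returns zero if the minimum is $1$. Take $\mathcal G=\{\rho_1,\dots,\rho_K\}$.

By definition, $\sigma^2+R_{\mathcal X}(\rho)\le\max\{\varepsilon,m_{\mathcal X}(\varepsilon)/\rho\}$ for all $\rho>0$. Put $\varepsilon_n=\sigma^2+R(\rho_{nB})$ and $\theta=1-3\delta$. Then (2.3) gives

$$\varepsilon_n\le(1+\delta)^3\max\Big\{\varepsilon,\ \frac{(1+\delta)\varepsilon_{n-1}}{\theta(1+\eta)}\Big\}+\frac{\delta\varepsilon_{n-1}}\theta .$$

As long as $\varepsilon_{n-1}>(1+\eta)\varepsilon$, the right side is at most $(1-\delta)\varepsilon_{n-1}$, provided the constant in $\delta=c\eta$ is small. The sequence is nonincreasing and $\varepsilon_0\le2$. It therefore falls to $(1+\eta)\varepsilon$ within $\lceil\delta^{-1}\ln(2/\varepsilon)\rceil$ epochs, and Theorem 4 applies.

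(ii) Choose $\rho_*$ such that $\varepsilon_*:=\sigma^2+R_{\mathcal X}(\rho_*)\ge\varepsilon$ and $\rho_*\varepsilon_*\ge(1+\eta)m$. Put

$$r=R_{\mathcal X}(\rho_*)-4\delta\varepsilon_*,\qquad \rho^\circ=\rho_*/(1+\delta),\qquad \Lambda=C(K+1)\ln(m/\sigma).$$

If $r\le0$, then $\sigma^2\ge(1-4\delta)\varepsilon_*$ and the claim is immediate. Assume $r>0$.

Estimators may be projected onto the unit ball. Their risks are then equicontinuous in $x$, because nearby Gaussian laws are close in total variation. Hence a finite set $\mathcal F\subset\mathcal X$ has $R_{\mathcal F}(\rho_*)>R_{\mathcal X}(\rho_*)-\delta\varepsilon_*$.

We claim that, under some law on $\mathcal F$, every estimator at precision $\rho^\circ$ has $\mathbb P(\|\hat x-x\|^2<r)\le e^{-\Lambda}$. Suppose not. The vectors of success probabilities of randomized estimators form a convex subset of $[0,1]^{\mathcal F}$. By the minimax theorem, one estimator succeeds with probability at least $e^{-2\Lambda}$ at every $x\in\mathcal F$. Lemma 9, followed by projection onto the unit ball, gives

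$$R_{\mathcal F}(\rho_*)\le(1+\delta)r+\frac{C\Lambda}{\delta^3\rho_*}+4e^{-2\Lambda}\le r+3\delta\varepsilon_* .$$

We used $r\le\varepsilon_*$, $C\Lambda/\delta^3\le\delta m\le\delta\rho_*\varepsilon_*$, and $4e^{-2\Lambda}\le\delta\sigma^2$. This contradicts the choice of $\mathcal F$.

Thus (3.8) holds with $R(\rho)=r$ for $\rho\le\rho^\circ$ and $R(\rho)=0$ otherwise. Apply Theorem 6 with $B=1$ and $K+1$ steps. By induction,

$$\rho_k\le\frac{(1+6\delta)m}{(1-4\delta)\varepsilon_*}\le\rho^\circ$$

for all $k$. Hence $\sigma^2+\|\hat x-x\|^2\ge\sigma^2+r-\delta\sigma^2\ge(1-5\delta)\varepsilon_*$. ∎

**Corollary 10.** *Fix $\eta\in(0,1)$, and let $N/s$ be sufficiently large in terms of $\eta$. Suppose that $0<\sigma\le1$,*

$$2\le m\le(2-\eta)(1+\sigma^2)\,s\ln(N/s),$$

*and $1\le K\le c\eta^4m/\ln(m/\sigma)$. There is a law on the $s$-sparse vectors of the unit ball under which every algorithm that knows $b$ and uses $K$ products with $A$ or $A^T$ has $\|\hat x-x\|^2\ge1-\eta$ with probability at least $1-2e^{-K}$.*

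*Proof.* Let $\mathcal X$ be this set of vectors. Put $\eta'=\eta/8$ and $\rho=2(1-\eta')s\ln(N/s)$. Form $s$ disjoint groups of $n=\lfloor N/s\rfloor$ coordinates, and place $s^{-1/2}$ at a uniformly random position in each group.

Let $\lambda=\sqrt{\rho/s}$. At precision $\rho$, the posterior probability $\pi$ of the true position in a group is at most $\exp\{\lambda(\lambda+g_1-\max_{2\le j\le n}g_j)\}$. This tends to zero in probability, since the maximum is $(1+o(1))\sqrt{2\ln n}$. The Bayes risk is $1-\mathbb E\pi$, so $R_{\mathcal X}(\rho)\ge1-\eta'$ for large $n$.

With $\varepsilon=\sigma^2+1-\eta'$, we obtain $m_{\mathcal X}(\varepsilon)\ge\rho\varepsilon$. Apply Theorem 8(ii) with $\eta'$ in place of $\eta$. ∎

## 4. OKZPT with Optimal Period and Order

We now compare periods and orders through (2.2) with $\theta=1$. *Cyclic order* repeats one permutation of the blocks. *Reshuffling* draws a new permutation in each epoch. *Sampling with replacement* draws the blocks independently and uniformly.

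The main case is $\rho R(\rho)\to d$ as $\rho\to\infty$. For hard thresholding, Corollary 5 gives $d=(1+\delta)s$. In Corollary 7, suppose that $X$ is zero with probability $1-s/N$ and otherwise has a density, with $s/N$ fixed. Then $r\operatorname{mmse}(r)\to s/N$ by [28], so $d=s$. The rates below are thus both attained and optimal in that setting, with the limit $N\to\infty$ taken first.

**Theorem 11.** *Let $R$ be positive, continuous and nonincreasing.*

*(i) Cyclic order maximizes every $\rho_k$.*

*(ii) If every block is visited infinitely often, then $\rho_k$ increases to the smallest root of $\rho(\sigma^2+R(\rho))=m$, or to infinity if there is none.*

*(iii) Suppose that $\sigma=0$, that $\rho R(\rho)<m$ for all $\rho$, and that $\rho R(\rho)\to d\in(0,m)$. Put $\alpha=m/d$. For cyclic order, $\rho_{nB}^{1/n}\to e^{\beta_B}$, where $\beta_B>0$ solves*

$$\frac\alpha B\sum_{j=1}^Be^{-j\beta_B/B}=1. \tag{4.1}$$

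*The exponent $\beta_B$ increases with $B$, from $\ln\alpha$ to the positive root $\beta$ of $\beta=\alpha(1-e^{-\beta})$.*

*For reshuffling and for sampling with replacement, the conditional mean of $\rho_{(n+1)B}/\rho_{nB}$ given the first $n$ epochs tends almost surely to*

$$\frac{1+(\alpha-1)(1+\alpha/B)^B}{\alpha}\qquad\text{and}\qquad\Big(1+\frac{\alpha-1}B\Big)^B,$$

*respectively. In both cases the conditional variance is eventually $O_\alpha(1/B)$.*

*Proof.* (i) For cyclic order, $I_k$ consists of the last $\min(B,k)$ steps. For any order, $|I_k|\le\min(B,k)$. The claim follows by induction, since $1/(\sigma^2+R)$ and the cyclic sequence are nondecreasing.

(ii) By induction, $\rho_k$ never exceeds a root. Since $\min I_k\to\infty$, a finite limit must be a root.

(iii) By (ii), $\rho_k\to\infty$. Call the term of (2.2) belonging to a block its *weight*. Step $k$ removes the weight $w_k$ of block $\tau(k)$ and replaces it by $p/R(\rho_{k-1})$. Thus

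$$\rho_k=\Big(1+\frac{\alpha+o(1)}B\Big)\rho_{k-1}-w_k, \tag{4.2}$$

and all weights present before step $k$ are at most $(\alpha+o(1))\rho_{k-1}/B$.

For cyclic order, $\rho_k=\frac{\alpha+o(1)}B\sum_{j=1}^B\rho_{k-j}$. Comparison with geometric sequences gives (4.1). The left side of (4.1) equals $\alpha(1-e^{-\beta_B})/(B(e^{\beta_B/B}-1))$. The dependence on $B$ follows because $B(e^{t/B}-1)$ decreases to $t$ for each $t>0$.

For sampling with replacement, $w_k$ has conditional mean $\rho_{k-1}/B$. Hence $\rho_k/\rho_{k-1}$ has conditional mean $1+(\alpha-1+o(1))/B$ and variance at most $(\alpha+o(1))^2/B^2$. Multiplying the first and second moments over $B$ steps proves the claim.

For reshuffling, iterating (4.2) through one epoch gives

$$\frac{\rho_{(n+1)B}}{\rho_{nB}}=(1+\alpha/B)^B-\sum_{j=1}^B(1+\alpha/B)^{B-j}\,\frac{w_{nB+j}}{\rho_{nB}}+o(1).$$

The fractions are a uniformly random permutation of numbers that sum to one and are $O_\alpha(1/B)$. Each has mean $1/B$, which gives the stated limit. The variance of this linear permutation statistic is $O_\alpha(1/B)$. ∎

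Thus the period and the order affect the speed of convergence but not the recovery threshold. With cyclic order, a shorter period is better throughout the range $p\ge CK/\delta^3$ covered by our theorems. In particular, the period may be much smaller than $s$.

## 5. Numerical Comparison

The table gives the factor by which one epoch eventually divides the squared error, for $\alpha=m/s$. The last three columns are the limits as $B\to\infty$. The entries are evaluations of Theorem 11, not experiments.

| $\alpha$ | Period $m$ | With replacement | Reshuffling | Cyclic |
|---|---|---|---|---|
| general | $\alpha$ | $e^{\alpha-1}$ | $(1+(\alpha-1)e^\alpha)/\alpha$ | $e^\beta$ |
| 2 | 2 | 2.72 | 4.19 | 4.92 |
| 5 | 5 | 54.6 | 118.9 | 143.3 |
| 10 | 10 | $8.10\times10^3$ | $1.98\times10^4$ | $2.20\times10^4$ |

Near $\alpha=1$, the logarithms of the four factors are in the ratio $1:1:(e-1):2$. Reshuffling is therefore faster than sampling with replacement, as Jeong and Needell observed for their method, and keeping one permutation is faster still.

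## 6. Additional Related Work

For $B=1$, recursion (2.2) is the state evolution of AMP [3, 12]. Finite-sample theories are available for specific AMP algorithms [16], and AMP with general denoisers was proposed in [20]. Related recursions for streaming and partially updated AMP appear in [8, 19, 25]. OKZPT uses orthogonalization and a held-out fit in place of the Onsager correction, so it needs no derivative of the denoiser.

The closest precedents for Theorem 6 are Celentano, Montanari and Wu [9] and Montanari and Wu [21]. The idea of orthogonalizing the iterates and reducing to a Gaussian observation comes from [21]. Their results concern independent coordinates, Lipschitz maps and a fixed number of iterations. Theorem 6 allows arbitrary priors, arbitrary maps, adaptive block orders, and a nearly linear number of steps. The process $tx+W(t)$ is that of stochastic localization [13]. Reverse hypercontractivity was used for strong converses in [17], and lower bounds for adaptive matrix-vector queries in spiked models appear in [26].

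Earlier evidence for a barrier at $2s\ln(N/s)$ includes the overlap gap property [14], which locates it up to a constant, and low-degree bounds [2], which approach the constant 2 as $\ln s/\ln N\to0$. Corollary 10 gives this constant whenever $N/s$ is large. It does not apply to algorithms that inspect the entries of $A$ freely.

For unconstrained problems, the effect of the order is studied in [10, 18, 23, 29]. In particular, [10] finds that a single shuffle is best among the orders it compares on Gaussian data. These works analyze fixed update rules, whereas Section 4 compares the best methods available under each order.

## 7. Conclusions

On Gaussian systems, row-action methods are equivalent to denoising at the precision given by (2.2). This equivalence determines the recovery threshold for every bounded constraint set, as well as the optimal rate and order for sparse signals.

The proofs use Gaussian rows and fixed blocks, and the upper bound covers a number of steps up to the order of the square root of the effective dimension. The lower bound does not cover sequential Kaczmarz projections inside a block. Extensions to bounded orthonormal systems, and to reshuffling of individual rows, are not addressed here.
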